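\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}

\title{\bf Short Proofs for Truthful Obnoxious Two-Facility Location\\ with Candidate Locations on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of assigning two obnoxious facilities to two members of a given multiset of candidate locations on the line. The positions of the agents are private, the facilities that affect each agent are known, and her utility is the sum of her distances to those facilities. Kanellopoulos and Voudouris proved that the best approximation of the social welfare by a deterministic strategyproof mechanism is $\sqrt{3}$ if both facilities affect everyone, and $3$ in general. We give a short, self-contained proof of this theorem. The mechanisms are expressed as two-option votes, the upper bounds follow by counting these votes, and all lower bounds come from a single family of instances. If both facilities affect everyone, the same argument shows that the optimal ratio of randomized mechanisms is exactly $3/2$, which closes a gap left open in their work.
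\end{abstract}

\section{Introduction}
In a \emph{truthful facility location problem}, a planner must choose sites for facilities using positions that are reported by self-interested agents. Following \citet{PT13}, one looks for a \emph{strategyproof} mechanism, under which lying never pays, and measures how much welfare this requirement costs; see \citep{survey} for an overview. When the facilities are \emph{obnoxious}, like a landfill or an airport, agents gain from being far from them.

\citet{KV} studied this question for two obnoxious facilities that are restricted to candidate locations on the line. Their agents have \emph{optional preferences}: a facility may affect some agents and not others. Their main theorem determines the optimal approximation ratio of deterministic strategyproof mechanisms. It is $\sqrt{3}$ in the \emph{non-optional} setting, where both facilities affect everyone, and $3$ in the general setting. Their proofs distinguish cases according to the output of the mechanism, the optimal solution, and the positions of certain distinguished agents. In this paper we show that most of this case analysis can be avoided.

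\subsection{Our Contribution}
We prove all the bounds in Table~\ref{tab:overview} from first principles, in the model of \citet{KV}, which is recalled in Section~\ref{sec:model}. The upper bounds hold for every number of agents and arbitrary real positions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & Deterministic & Randomized \\ \hline
Non-optional & $\sqrt{3}$ & $3/2$ \quad (previously $[1.5,1.522]$) \\
General & $3$ & $[3/2,2]$ \\ \hline
\end{tabular}
\caption{The optimal approximation ratio of strategyproof mechanisms for the social welfare. The upper bound of $3/2$ improves on \citet{KV}. Every other bound is stated in their paper and is given a shorter proof here.}
\label{tab:overview}
\end{table}

The simplification has three parts.
\begin{itemize}
\item \emph{One vote per facility.} In the non-optional setting, the facilities start at the two extreme candidates, and each is moved to one fixed alternative if enough agents want this. Since utilities are additive, strategyproofness reduces to that of a two-option vote. One estimate on the effect of a move (Lemma~\ref{lem:window}) then gives $\sqrt3$. We need no order statistics, no rounding, and no reduction to agents that lie between the extreme candidates. See Section~\ref{sec:non-det}.

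\item \emph{One election for both facilities.} In the general setting, each pair of an agent and a facility that affects her casts one ballot in a single majority election. Charging losing ballots to winning ones gives $3$. This replaces the comparison of two majorities and the two-case analysis through median agents. See Section~\ref{sec:gen-det}.

\item \emph{One family of hard instances.} We slide two groups of agents along a segment on which utilities are linear in the facility locations. No strategyproof mechanism can react to this motion (Lemma~\ref{lem:slide}). The lower bounds $\sqrt3$, $3$ and $3/2$, previously proved separately, become substitutions into one formula.
\end{itemize}
Lemma~\ref{lem:window} also shows how to randomize in the non-optional setting. Drawing the required share of votes uniformly from $[1/2,5/4]$ gives ratio $3/2$, in place of the earlier $(5+4\sqrt2)/7\approx1.522$. See Section~\ref{sec:non-rand}.

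\subsection{Related Work}
The closest work is that of \citet{KV}, and we owe it more than the statements.\footnote{Our comparisons refer to the arXiv version. The abstract of the journal version likewise reports tight deterministic bounds and almost tight randomized ones.} Up to ties, rounding and the names of the facilities, our two deterministic mechanisms are reformulations of their \textsc{$\alpha$-Statistic} and \textsc{LR-Stronger-Majority}. Versions of the estimates in Lemma~\ref{lem:window} occur inside their case analysis. The two ends of our family are essentially their hard instances, and their randomized lower bound already uses the linearity of utilities. The idea of a random threshold is also theirs. Our contribution is the reformulation, the resulting proofs, and the distribution that attains $3/2$. Before their work, the deterministic ratio in the non-optional setting was known to lie in $[3/2,2]$ \citep{GLW22,ZLNF24}.

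For one obnoxious facility on a segment, \citet{CYZ13} showed that a majority vote between the endpoints has ratio $3$, and that randomization achieves $3/2$. Our proof of Theorem~\ref{thm:gen-upper} is the standard argument for that majority rule, applied to agent--facility pairs. Deciding separate issues by quota votes is a classical way to obtain strategyproofness under separable preferences \citep{BSZ91}.

Two obnoxious facilities with additive utilities have also been studied under a minimum distance requirement instead of candidate locations \citep{XLLD21,HLF25}. In particular, \citet{HLF25} hold a separate majority vote for each facility when the two may coincide. None of the cited results is used in our proofs.

\section{Model}\label{sec:model}
An instance has $n\ge1$ agents, two facilities $F_1$ and $F_2$, and a finite multiset $A$ of at least two real \emph{candidate locations}. Agent $i$ has a private position $x_i\in\mathbb{R}$, and we write $d(i,y)=|x_i-y|$. The set $N_j$ of agents affected by $F_j$ is public. Preferences are \emph{non-optional} if $N_1$ and $N_2$ both contain all agents.

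A \emph{solution} $\by=(y_1,y_2)$ assigns the facilities to two different members of $A$, so they can share a point only if it is repeated in $A$. The \emph{utility} of agent $i$ and the \emph{social welfare} are
\[
u_i(\by)=\sum_{j:\,i\in N_j}d(i,y_j)
\qquad\text{and}\qquad
\SW(\by)=\sum_i u_i(\by).
\]
We write $\bo$ for a solution of maximum social welfare, and $\OPT=\SW(\bo)$.

A \emph{mechanism} maps the reported positions and the public data to a possibly random solution $\bw$. It is \emph{strategyproof} if, whatever the others report, each agent maximizes her expected utility by reporting her true position. A fixed lottery over deterministic strategyproof mechanisms is called \emph{universally strategyproof}, and is in particular strategyproof. The \emph{approximation ratio} is the least $\rho$ such that $\OPT\le\rho\cdot\E[\SW(\bw)]$ on all instances of the setting, with any number of agents.

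Let $L\le\ell$ be the two smallest members of $A$, and $r\le R$ the two largest, counted with multiplicity. If $|A|=2$, this means $\ell=R$ and $r=L$. Put $D=R-L$. We assume $D>0$, since otherwise all solutions coincide. Let $t(i)$ be whichever of $L$ and $R$ is farther from agent $i$, with ties going to $L$. For every agent $i$ and all $y,z\in A$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
|d(i,y)-d(i,z)|\;\le\;D\;\le\;d(i,L)+d(i,R),
\end{equation}
and $L\le y\le R$ gives
\begin{equation}\label{eq:far}
d(i,y)\le d(i,t(i)).
\end{equation}

\section{Non-Optional Preferences}
Throughout this section both facilities affect every agent, except that Lemma~\ref{lem:slide} is stated more generally for later use. We show that the optimal ratio is $\sqrt3$ for deterministic mechanisms and $3/2$ for randomized ones.

\subsection{Deterministic Mechanisms}\label{sec:non-det}
Fix $\theta\ge1/2$. The mechanism \textsc{$\theta$-Quota} starts from $(L,R)$ and votes on two proposals: moving $F_2$ to $\ell$, and moving $F_1$ to $r$. A proposal passes if it strictly benefits more than $\theta n$ agents; see Mechanism~\ref{mech:quota}. The quota $\theta$ corresponds to $1-\alpha$ in \textsc{$\alpha$-Statistic}.

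\begin{algorithm}[h]
\caption{\textsc{$\theta$-Quota}}
\label{mech:quota}
$p\gets$ fraction of agents $i$ with $d(i,\ell)>d(i,R)$\;
$q\gets$ fraction of agents $i$ with $d(i,r)>d(i,L)$\;
$w_2\gets\ell$ if $p>\theta$, and $w_2\gets R$ otherwise\;
$w_1\gets r$ if $q>\theta$, and $w_1\gets L$ otherwise\;
\end{algorithm}

By~\eqref{eq:far}, no agent supports both proposals, so $p+q\le1$ and at most one proposal passes. The output is thus $(L,R)$, $(L,\ell)$ or $(r,R)$, and each of these is a valid solution.

\begin{theorem}\label{thm:quota-sp}
For non-optional preferences and every $\theta\ge1/2$, \textsc{$\theta$-Quota} is strategyproof.
\end{theorem}

\begin{proof}
Each term of the utility $d(i,w_1)+d(i,w_2)$ is decided by its own two-option vote, in which a truthful agent backs an option that maximizes this term. A lie can only transfer her vote to the other option, so it increases neither term.
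\end{proof}

Both upper bounds of this section rest on the next lemma. Let $B=\SW(L,R)$.

\begin{lemma}\label{lem:window}
For non-optional preferences,
\[
pB\le\SW(L,\ell)\le(1+p)B
\qquad\text{and}\qquad
\OPT\le\max\{\SW(L,\ell),\,(1+q)B\}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:triangle}, moving one facility changes each utility by at most $D\le B/n$. Going from $(L,R)$ to $(L,\ell)$ benefits exactly $pn$ agents. The gains therefore total at most $pB$ and the losses at most $(1-p)B$, which is the first claim. In the same way, $\SW(r,R)\le(1+q)B$.

It remains to see that one of $(L,\ell)$, $(L,R)$, $(r,R)$ is optimal. We have $\SW(\by)=f(y_1)+f(y_2)$, where $f(y)=\sum_i d(i,y)$. So an optimal solution is obtained by maximizing $f$ over $A$, and then over the remaining members of $A$. As $f$ is convex, each time we can pick the leftmost or the rightmost available member.
\end{proof}

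Reflecting the line and swapping the names of the facilities exchanges $p$ and $q$. When bounding the ratio, we may therefore assume that $p\ge q$. Then $q\le1/2$, and $F_1$ stays at $L$.

\begin{theorem}\label{thm:quota-upper}
For non-optional preferences and $\theta=\sqrt3-1$, \textsc{$\theta$-Quota} has approximation ratio at most $\sqrt3$.
\end{theorem}

\begin{proof}
Assume $p\ge q$ and apply Lemma~\ref{lem:window}. If $p\le\theta$, the output is $(L,R)$, and $\OPT\le(1+\theta)B=\sqrt3\,B$. If $p>\theta$, the output is $(L,\ell)$, and $\OPT\le\sqrt3\,\SW(L,\ell)$ because
\[
(1+q)B\le(2-\theta)B=\sqrt3\,\theta B\le\sqrt3\,\SW(L,\ell).\qedhere
\]
\end{proof}

For the lower bound, we show that a strategyproof mechanism cannot tell where $\SW(L,\ell)$ lies in the interval $[pB,(1+p)B]$. Fix $k\in\{1,2\}$, a rational $p\in(0,1)$, and an $n$ such that $pn$ is an integer. For $\tau\in(0,1)$, the instance $I_\tau$ has candidate locations $\{-1,-1,1,1\}$, its first $pn$ agents at $\tau$, and the others at $\tau-1$. If $k=2$, everyone is affected by both facilities. If $k=1$, which we need only in Section~\ref{sec:gen-det}, everyone is affected by $F_1$ alone.

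\begin{lemma}\label{lem:slide}
For any strategyproof mechanism, deterministic or randomized, the mean location $s=\frac1k\sum_{j\le k}\E[w_j]$ is the same on all instances $I_\tau$, and the approximation ratio is at least
\begin{equation}\label{eq:lower}
\max\left\{\frac{1+p}{1-ps},\ \frac{2-p}{1+(1-p)s}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
For $x\in[-1,1]$ and $y=\pm1$ we have $|x-y|=1-xy$, so an agent at $x$ has expected utility $k(1-xs)$. All positions in $(0,1)$ thus strictly prefer a smaller $s$, and all positions in $(-1,0)$ a larger one. If moving one agent within one of these intervals changed $s$, then at one of her two positions she would gain by reporting the other. Moving the agents one at a time, we conclude that $s$ does not depend on $\tau$.

The average position in $I_\tau$ is $\mu=\tau+p-1$. The mechanism has expected welfare $kn(1-\mu s)$, while the better of $(-1,-1)$ and $(1,1)$ has welfare $kn(1+|\mu|)$. Letting $\tau\to1$ and $\tau\to0$ in the ratio $(1+|\mu|)/(1-\mu s)$ gives the two terms of~\eqref{eq:lower}.
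\end{proof}

\begin{theorem}\label{thm:non-lower}
For non-optional preferences, no deterministic strategyproof mechanism has approximation ratio below $\sqrt3$.
\end{theorem}

\begin{proof}
Take $k=2$, so that $s\in\{-1,0,1\}$. If $s\ge0$, the first term of~\eqref{eq:lower} is at least $1+p$. If $s=-1$, the second term is $(2-p)/p$. Both values tend to $\sqrt3$ as $p$ tends to $\sqrt3-1$ through the rationals.
\end{proof}

\subsection{Randomized Mechanisms}\label{sec:non-rand}
The mechanism \textsc{Random-Quota} draws $\theta$ uniformly from $[1/2,5/4]$ and runs \textsc{$\theta$-Quota}. It is universally strategyproof by Theorem~\ref{thm:quota-sp}. Note that with probability $1/3$ the quota exceeds $1$ and no proposal can pass. Up to discretization, this is the only difference from \textsc{Uniform-Statistic} of \citet{KV}, which corresponds to the interval $[1/2,1]$.

\begin{theorem}\label{thm:rand-upper}
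For non-optional preferences, \textsc{Random-Quota} has approximation ratio at most $3/2$.
\end{theorem}

\begin{proof}
Assume $p\ge q$ and apply Lemma~\ref{lem:window}. If $p\le1/2$, the output is always $(L,R)$, and $\OPT\le\frac32B$. If $p>1/2$, the output is $(L,\ell)$ with probability $\frac23(2p-1)$, and $(L,R)$ otherwise. Write $\SW(L,\ell)=(1+g)B$, where $-\frac12<p-1\le g\le p$. Then
\[
\tfrac32\,\E[\SW(\bw)]=\bigl(\tfrac32+(2p-1)g\bigr)B
\qquad\text{and}\qquad
\OPT\le\max\{1+g,\,2-p\}\,B.
\]
The theorem follows from
\begin{align*}
\tfrac32+(2p-1)g-(1+g)&=\tfrac12-2(1-p)g\ge\tfrac12-2p(1-p)\ge0,\\
\tfrac32+(2p-1)g-(2-p)&=(2p-1)\bigl(g+\tfrac12\bigr)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:rand-lower}
For non-optional preferences, no randomized strategyproof mechanism has approximation ratio below $3/2$.
\end{theorem}

\begin{proof}
Take $k=2$ and $p=1/2$ in Lemma~\ref{lem:slide}. Then~\eqref{eq:lower} equals $3/(2-|s|)\ge3/2$.
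\end{proof}

\section{General Optional Preferences}
We now let $N_1$ and $N_2$ be arbitrary. Call a pair $(i,j)$ with $i\in N_j$ a \emph{ballot}. The social welfare of $\by$ is the sum of $d(i,y_j)$ over all ballots.

\subsection{Deterministic Mechanisms}\label{sec:gen-det}
\textsc{Ballot-Majority} holds a single election between $(L,R)$ and $(R,L)$; see Mechanism~\ref{mech:majority}. Up to ties, it agrees with \textsc{LR-Stronger-Majority}, because the sum of the two facilities' vote margins has the sign of the margin that is larger in absolute value.

\begin{algorithm}[h]
\caption{\textsc{Ballot-Majority}}
\label{mech:majority}
Count each ballot $(i,j)$ for the solution in $\{(L,R),(R,L)\}$ that puts $F_j$ at $t(i)$\;
$\bw\gets$ the solution with more ballots, or $(L,R)$ in case of a tie\;
\end{algorithm}

\begin{theorem}
\textsc{Ballot-Majority} is strategyproof.
\end{theorem}

\begin{proof}
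An agent can strictly prefer one of the two possible outputs only if exactly one facility affects her. She then has a single ballot, which a truthful report already casts for that output.
\end{proof}

\begin{theorem}\label{thm:gen-upper}
\textsc{Ballot-Majority} has approximation ratio at most $3$.
\end{theorem}

\begin{proof}
Suppose that $h$ ballots are cast for $\bw$, so at most $h$ are cast against it. A winning ballot $(i,j)$ has $w_j=t(i)$. It therefore contributes at least $D/2$ to $\SW(\bw)$ by~\eqref{eq:triangle}, and gains nothing from a switch to $\bo$ by~\eqref{eq:far}. A losing ballot gains at most $D$ from this switch, by~\eqref{eq:triangle}. Hence
\[
\OPT-\SW(\bw)\le hD\le2\,\SW(\bw).\qedhere
\]
\end{proof}

The matching lower bound is a single-facility bound, which goes back to \citet{CYZ13} and \citet{GLW22}.

\begin{theorem}\label{thm:gen-lower}
For general optional preferences, no deterministic strategyproof mechanism has approximation ratio below $3$.
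\end{theorem}

\begin{proof}
Take $k=1$ and $p=1/2$ in Lemma~\ref{lem:slide}. Now $s=w_1=\pm1$, so~\eqref{eq:lower} equals $3/(2-|s|)=3$.
\end{proof}

\subsection{Randomized Mechanisms}
The lower bound of Theorem~\ref{thm:rand-lower} carries over to the general setting. For the upper bound, we use the mechanism \textsc{Equiprobable-LR} of \citet{KV}, which tosses a fair coin between $(L,R)$ and $(R,L)$. It ignores the reports, so it is universally strategyproof.

\begin{theorem}
\textsc{Equiprobable-LR} has approximation ratio at most $2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:far}, every ballot $(i,j)$ satisfies $d(i,o_j)\le d(i,L)+d(i,R)=2\,\E[d(i,w_j)]$. Sum over the ballots.
\end{proof}

\section{Open Problems}
One entry of Table~\ref{tab:overview} remains open: we do not narrow the gap between $3/2$ and $2$ for randomized mechanisms with general optional preferences. A better mechanism must use solutions other than $(L,R)$ and $(R,L)$, since both lose a factor of $2$ when $A=\{-1,-1,1,1\}$ and all agents are at $1$ and affected by both facilities. A natural attempt is to combine a randomized version of \textsc{Ballot-Majority} with quota votes on moving a facility to $\ell$ or $r$. It would also be interesting to know whether one quota vote per facility remains optimal for three or more facilities with non-optional preferences.

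\end{document}
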